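\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lem}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\newcommand{\II}{\mathbb I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Chi-square cost functions for multidimensional MLP:\\
the log-determinant is unique among smooth costs\\ and dominated by mixture costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rynkiewicz showed that the log-determinant of the residual covariance gives an asymptotically $\chi^2$ test for the number of parameters of an identifiable multilayer perceptron (MLP), even when the noise is not Gaussian. We ask which other costs do so. We consider regular tanh networks with a free output bias, and a noise that has a density and is independent of the input. Among costs that are twice differentiable, with natural growth bounds, at every residual law with invertible covariance, only the log-determinant gives a root-$n$ estimator and a $\chi^2$ test for every such noise of finite variance. Without smoothness it is neither unique nor best. The profile likelihood of a $k$-component Gaussian mixture with common covariance gives a $\chi^2$ test for all these noises, however wrong the mixture is, and its local power is never below that of the log-determinant. For a positive $C^1$ noise density with finite Fisher information, its efficiency tends to one as $k\to\infty$. A variant gives a $\chi^2$ test for every bounded noise density, with no moment condition on the noise.
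\end{abstract}

\section{Introduction}

Let $(Y_t,Z_t)$, $1\le t\le n$, be independent copies of a pair $(Y,Z)$ with values in $\R^d\times\R^{d'}$.

\subsection{The model}
The observations satisfy
\[
Y_t=b+F_{W^0}(Z_t)+\varepsilon_t,\qquad F_W(z)=\sum_{i=1}^H a_i\tanh(c_i+w_i^Tz),\qquad a_i\in\R^d .
\]
The output bias $b\in\R^d$ is unknown and is never tested. Some of the other weights may be frozen. The remaining ones form the vector $W$, which ranges over a compact set $\Theta_s\subset\R^s$ with $W^0$ in its interior. Put
\[
\delta_W(z)=F_W(z)-F_{W^0}(z)-E\big(F_W(Z)-F_{W^0}(Z)\big),
\]
and let $D(z)$ be the $d\times s$ Jacobian matrix of $W\mapsto\delta_W(z)$ at $W^0$. We always assume the following.
\begin{itemize}
\item[(A1)] $Z$ is independent of $\varepsilon$, has connected support, and $E\|Z\|^2<\infty$.
\item[(A2)] The model is regular: $\delta_W(Z)=0$ a.s.\ only for $W=W^0$, and $D(Z)h=0$ a.s.\ only for $h=0$.
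\end{itemize}
This is the identifiable setting of \cite{R}, with one representative of the true network kept in $\Theta_s$. We write $\Gamma$ for the covariance matrix of $\varepsilon$ when it exists.

\subsection{Testing the number of parameters}
Let $q<s$. The null hypothesis is $W^0\in\Theta_q$, where $\Theta_q$ is the part of $\Theta_s$ on which the last $s-q$ weights take prescribed values, for instance zero.

Let $P_{n,W}$ be the empirical law of the residuals $Y_t-F_W(Z_t)$. A \emph{cost} is a criterion $U_n(W)=\Phi(P_{n,W})$ with $\Phi$ invariant under translations. Any criterion based on $P_{n,W}$ has this invariance once it is minimized over $b$. The test statistic is
\[
T_n=n\Big(\inf_{W\in\Theta_q}U_n(W)-\inf_{W\in\Theta_s}U_n(W)\Big),
\]
and $\hat W_n$ denotes a minimizer of $U_n$ on $\Theta_s$, up to $o_P(1/n)$.

Call $\Phi$ \emph{calibrated} if, for every model as above and every noise with a density and finite variance, under the null hypothesis,
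\[
\sqrt n(\hat W_n-W^0)=O_P(1)\qquad\text{and}\qquad T_n\xrightarrow{\mathcal D}\chi^2_{s-q}.
\]
Least squares is not calibrated. Rynkiewicz \cite{R,R2} showed that $\Phi=\ln\det\Cov$ is, and that it is as efficient as generalized least squares with known $\Gamma$. This raises three questions. Are there other calibrated costs? Is one of them more powerful? Can the finite variance be dropped?

Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. Fix an integer $k\ge1$ and a number $\lambda\ge0$. Let $\M$ be the set of probability densities
\[
g(x)=\sum_{j=1}^k\pi_j\,\varphi_\Sigma(x-m_j),\qquad \pi_j\ge0,\quad m_j\in\R^d,\quad \Sigma>0 .
\]
If $\lambda=0$, put $\M_n=\M$. If $\lambda>0$, let $\M_n$ be the part of $\M$ where $\Sigma\ge I_d/n$. The \emph{mixture cost} is
\begin{equation}\label{cost}
U_n(W)=\inf_{g\in\M_n}\ -\frac2n\sum_{t=1}^n\ln\big(\lambda+g(Y_t-F_W(Z_t))\big).
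\end{equation}
For $k=1$ and $\lambda=0$ this is the log-determinant plus a constant. The noise is not assumed to be a mixture. We only require the following.
\begin{itemize}
\item[(N)] $\varepsilon$ has a density $p$. If $\lambda=0$, then $E\|\varepsilon\|^2<\infty$. If $\lambda>0$, then $\int p\ln(1+p)<\infty$.
\end{itemize}
The last condition holds for every bounded density, whatever its tails. We prove three results.
\begin{enumerate}
\item Under (N), every mixture cost gives a root-$n$ consistent estimator, and $T_n\to\chi^2_{s-q}$ under the null hypothesis (Theorems \ref{normal} and \ref{wilks}). The best approximation of $p$ in $\M$ may be degenerate or not unique.
\item For $\lambda=0$ and every noise satisfying (N), the mixture cost is at least as efficient and as locally powerful as the log-determinant. If $p$ is positive and $C^1$ with finite Fisher information, it approaches the information bound as $k\to\infty$ (Theorem \ref{dom}).
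\item Up to an additive constant, the log-determinant is the only calibrated cost that is smooth, in the sense of Section \ref{secuniq}, at every law with invertible covariance (Theorem \ref{uniq}).
\end{enumerate}

A likelihood ratio built on a wrong model usually converges to a weighted sum of $\chi^2_1$ variables. The weights equal one when the variance of the score equals the expected Hessian \cite{Kent}. The usual remedy is to estimate both matrices and correct the statistic, as in \cite{CB}. For \eqref{cost} no correction is needed, because the heat equation turns the first-order condition in $\Sigma$ into exactly this equality. The closest idea we know is Chesher's interpretation of the information matrix test as a score test for random parameters \cite{Chesher}. The same equality also holds for losses fitted to the noise by score matching \cite{FKXS}.

The costs \eqref{cost} are not new as estimation criteria. Normal mixtures are used for regression errors in \cite{Phillips,BS}, their consistency under misspecification is studied in \cite{FS}, and the constant $\lambda$ comes from robust clustering \cite{CH}. Fully efficient estimators can be obtained by estimating the score of the noise \cite{Bickel}. To our knowledge, the three results above are new. The second is a multivariate analogue of the Chernoff--Savage inequality for rank tests \cite{CS}, and it needs no symmetry. For the restrictions that covariance-based statistics place on the tails of the noise, see \cite{GG,WZ}.

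\section{Asymptotic properties of $T_n$ for the mixture costs}

In this section (A1), (A2) and (N) hold, and $W^0\in\Theta_q$. To treat level and power together, we let the data be generated with the weight $W_n=W^0+h_0/\sqrt n$, where $h_0\in\R^s$ is fixed. The null case is $h_0=0$. Write
\[
\ell_g=-\ln(\lambda+g),\qquad \psi_g=\nabla\ell_g,\qquad K_g=E\,\nabla\psi_g(\varepsilon),
\]
\[
M(g)=E\,\ell_g(\varepsilon),\qquad M_0=\inf_{\M}M,
\]
\[
M_n(W,W',g)=\frac1n\sum_{t=1}^n\ell_g\big(\varepsilon_t-\delta_W(Z_t)+\delta_{W'}(Z_t)\big),
\]
and let $M(W,W',g)$ be the expectation of the last quantity. Since $\M_n$ is invariant under translations, $U_n(W)=2\inf_{\M_n}M_n(W,W_n,\cdot)$. The function $\delta_W(z)$ is bounded. Its first two derivatives in $W$ are bounded by $C(1+\|z\|)$ and $C(1+\|z\|^2)$.

We use two standard facts.
\begin{itemize}
\item[(F1)] If a class of functions is indexed continuously by a compact metric space and has an integrable envelope, its empirical means converge uniformly, almost surely, to a continuous limit \cite[Example 19.8]{V}.
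\item[(F2)] A family with finitely many real parameters that is defined by arithmetic operations, inequalities, $\exp$ and $\ln$ is a VC-subgraph class \cite{Wilkie,Las}. Such a class is Donsker if it has a square integrable envelope. On a subclass bounded by $B$, the expected uniform deviation of the empirical means is at most $CB/\sqrt n$ \cite[Theorems 2.5.2, 2.6.7, 2.14.1]{VW}.
\end{itemize}
In (F2) we regard the centring constant in $\delta_W$ as an extra parameter, and $D(Z)$ as an extra argument.

\subsection{Consistency of $\hat W_n$}

Let $\G_R$ be the set of functions $g=\mu*\varphi_\Sigma$ such that $R^{-1}I_d\le\Sigma\le RI_d$, the measure $\mu$ is a sub-probability carried by at most $k$ points, and $\mu\{\|m\|\le R\}\ge1/R$. Give it a metric for the locally uniform convergence of $g$ and its first two derivatives. It is compact, because the set of such $\mu$ is vaguely compact. On $\G_R$,
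\begin{equation}\label{env}
|\ell_g(x)|+\|\psi_g(x)\|^2+\|\nabla\psi_g(x)\|\le
\begin{cases}C(1+\|x\|^2)&\text{if }\lambda=0,\\ C&\text{if }\lambda>0.\end{cases}
\end{equation}
This is clear for $\lambda>0$. For $\lambda=0$ we have $e^{-C(1+\|x\|^2)}\le g(x)\le C$, and we argue as in \cite{JZ}. Draw $m$ from $\varphi_\Sigma(x-m)\mu(dm)/g(x)$ and put $\eta=\Sigma^{-1/2}(x-m)$. Then
\[
\psi_g(x)=\Sigma^{-1/2}E\eta,\qquad \nabla\psi_g(x)=\Sigma^{-1/2}(I_d-\Cov\eta)\Sigma^{-1/2},
\]
and Jensen's inequality gives $E\|\eta\|^2\le2\ln Ee^{\|\eta\|^2/2}\le2\ln(C/g(x))$.

\begin{Lem}\label{compact}
There are $c>M_0$ and $R$ with the following properties. Every $g\in\M$ with $M(g)\le c$ lies in $\G_R$. With probability tending to one, so does every $g\in\M_n$ such that $M_n(W,W',g)\le c$ for some $W,W'\in\Theta_s$.
\end{Lem}

\begin{proof}
Since $\varepsilon$ has a density, the probability that it falls in a slab $\{x:|u^Tx-y|<a\}$ tends to $0$ with $a$, uniformly in $y$ and in the unit vector $u$. By independence, the same bound holds for $\varepsilon-\delta_W(Z)+\delta_{W'}(Z)$. Let $\sigma^2$ be the least eigenvalue of $\Sigma$. Outside $k$ slabs of half-width $a$,
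\begin{equation}\label{slab}
g(x)\le\det(2\pi\Sigma)^{-1/2}e^{-a^2/(2\sigma^2)}\le\sigma^{-d}e^{-a^2/(2\sigma^2)} .
\end{equation}

\emph{Case $\lambda=0$.} Take any real $c>M_0$. Consider the laws $Q$ that give mass at most $1/(2k)$ to each slab of half-width $a$, and mass at least $1/2$ to the ball of radius $R_0$ about the origin. For suitable $a$ and $R_0$, the law of $\varepsilon$ is one of them. By (F2), with probability tending to one, so are all the empirical laws that appear in $M_n$. For such $Q$,
\[
\int\ell_g\,dQ\ge\tfrac12\ln\det(2\pi\Sigma)+\frac{a^2}{4\sigma^2}\ge d\ln\sigma+\frac{a^2}{4\sigma^2}.
\]
Hence $\int\ell_g\,dQ\le c$ bounds $\sigma$ from below, and then $\Sigma$ from above. Now $g$ is bounded, so the same inequality forces $g$ to exceed a fixed positive constant somewhere in the ball of radius $R_0$. This gives $\mu\{\|m\|\le R\}\ge1/R$ for a large $R$.

\emph{Case $\lambda>0$.} Choose $M_0<c<c'<-\ln\lambda$. On $\M_n$ we have $|\ell_g|\le C\ln n$, so (F2) gives $\sup|M_n-M|=O_P(\ln n/\sqrt n)$. It therefore suffices to find $R$ such that $g\in\M$ and $M(W,W',g)\le c'$ imply $g\in\G_R$.

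If there is none, there are $g_i\in\M\setminus\G_i$ and bounded vectors $y_i$ with
\begin{equation}\label{contra}
E\ln\big(1+g_i(\varepsilon-y_i)/\lambda\big)\ge-\ln\lambda-c'>0 .
\end{equation}
Along a subsequence, one of three things happens: $\sigma_i\to0$; or $\sigma_i$ is bounded below and $\|\Sigma_i\|\to\infty$; or $\Sigma_i$ and $\Sigma_i^{-1}$ are bounded and $\mu_i\to0$ vaguely. In each case $g_i(\varepsilon-y_i)\to0$ in probability. In the first case this follows from \eqref{slab} with $a=\sqrt{\sigma_i}$.

On the other hand, $1+g/\lambda\le(1+p)(1+g/(\lambda p))$ where $p>0$. By Jensen's inequality, for any density $g$ and any set $A$ with $\int_Ap=\alpha>0$,
\[
\int_Ap\ln(1+g/\lambda)\le\int_Ap\ln(1+p)+\alpha\ln\Big(1+\frac1{\lambda\alpha}\Big).
\]
So the variables in \eqref{contra} are uniformly integrable and their expectations tend to $0$, a contradiction.
\end{proof}

Fix this $R$ and write $\G=\G_R$. Normalizing a mixture of mass less than one decreases $\ell_g$ everywhere and keeps it in $\G$. Thus $M$ has the same minimizers on $\G$ and on $\M$. They form a nonempty compact set $\G_0$. The next lemma is the reason for the $\chi^2$ limit.

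\begin{Lem}\label{identity}
For every $g\in\G_0$,
\begin{equation}\label{JK}
E\big(\psi_g(\varepsilon)\psi_g(\varepsilon)^T\big)=K_g>0 .
\end{equation}
If $\lambda=0$, then also $E\psi_g(\varepsilon)=0$ and $E(\psi_g(\varepsilon)\varepsilon^T)=I_d$.
\end{Lem}

\begin{proof}
Replace $\Sigma$ by $\Sigma+\tau A$, with $A$ symmetric. By the heat equation, the derivative of $g$ at $\tau=0$ is $\frac12\tr(A\nabla^2g)$. Since $g$ minimizes $M$ and $A$ is arbitrary,
\[
E\,\frac{\nabla^2g(\varepsilon)}{\lambda+g(\varepsilon)}=0 .
\]
As $\nabla\psi_g=\psi_g\psi_g^T-\nabla^2g/(\lambda+g)$, this is the equality in \eqref{JK}. If $u^TK_gu=0$, the analytic function $u^T\nabla g$ vanishes on a set of positive Lebesgue measure, hence everywhere. Since $g$ is a density, $u=0$.

For $\lambda=0$, differentiate $M$ along the curve $\det(I_d+\tau A)\,g(x+\tau(Ax+y))$ in $\M$. This gives $E(\psi_g(\varepsilon)^T(A\varepsilon+y))=\tr A$ for every matrix $A$ and every vector $y$.

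For small $\tau$, the derivatives of the integrands are bounded by the right side of \eqref{env}, which justifies these differentiations.
\end{proof}

\begin{Theorem}\label{cons}
Let $\Theta$ be $\Theta_q$ or $\Theta_s$. Let $(\hat W,\hat g)$ minimize $M_n(W,W_n,g)$ on $\Theta\times\M_n$ up to $o_P(1/n)$. Then $\hat g\in\G$ with probability tending to one, $\hat W\xrightarrow{P}W^0$, and $\dist(\hat g,\G_0)\xrightarrow{P}0$.
\end{Theorem}

\begin{proof}
By \eqref{env} and (F1), $M_n\to M$ uniformly on $\Theta_s^2\times\G$. Comparison with a point of $\{W^0\}\times\G_0$ gives $M_n(\hat W,W_n,\hat g)\le M_0+o_P(1)$. By Lemma \ref{compact}, $\hat g\in\G$ with probability tending to one, and then $M(\hat W,W^0,\hat g)\le M_0+o_P(1)$.

By compactness, it remains to show that $M(W,W^0,g)\le M_0$, with $g\in\G$, forces $W=W^0$ and $g\in\G_0$. Put $f(y)=M(g(\cdot-y))$. This is a $C^2$ function, $f\ge M_0$, and $M(W,W^0,g)=Ef(\delta_W(Z))$. So $f=M_0$ on the connected set $\delta_W(\operatorname{supp}Z)$.

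At each point $y$ of this set, $g(\cdot-y)\in\G_0$, and the Hessian of $f$ is positive definite by Lemma \ref{identity}. These points are therefore isolated, and there is only one. Thus the centred variable $\delta_W(Z)$ is zero. By (A2), $W=W^0$, and then $g\in\G_0$.
\end{proof}

\subsection{Asymptotic normality}

The set $\G_0$ may have several points. We must exclude that the fits under the two hypotheses approach different ones. Put $S_n(g)=\sum_t\ell_g(\varepsilon_t)$.

For bounded Donsker classes, a statement like the next lemma is proved in \cite{CR}. Here $\ell_g(\varepsilon)$ need not be square integrable. We use instead Erd\H{o}s's antichain argument \cite{Erdos}, with a Bernoulli decomposition as in \cite{AGKW}.

\begin{Lem}\label{ties}
Let $g_n'$ and $g_n''$ be random elements of $\G$ at which $S_n$ equals $\min_\G S_n+O_P(1)$. Then $\dist(g_n',\G_0)\xrightarrow{P}0$ and $\dist(g_n',g_n'')\xrightarrow{P}0$.
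\end{Lem}

\begin{proof}
Both sequences approach $\G_0$ by (F1).

Take $g_1\ne g_2$ in $\G_0$. The function $\ell_{g_1}-\ell_{g_2}$ is not constant on the support of $\varepsilon$. Otherwise the constant would be $M(g_1)-M(g_2)=0$, and analyticity would give $g_1=g_2$. By continuity, there are open neighbourhoods $N_1,N_2$ of $g_1,g_2$ in $\G$, disjoint balls $B,B'$ charged by $\varepsilon$, and $\gamma>0$, such that
\[
\inf_{g\in N_1}\big(\ell_g(x)-\ell_g(y)\big)-\sup_{g\in N_2}\big(\ell_g(x)-\ell_g(y)\big)\ge\gamma\qquad(x\in B,\ y\in B').
\]
So $\Delta_n=\inf_{N_1}S_n-\inf_{N_2}S_n$ increases by at least $\gamma$ whenever one $\varepsilon_t$ is moved from $B'$ to $B$.

Let $P_B$ and $P_{B'}$ be the laws of $\varepsilon$ conditioned on the two balls. The law of $\varepsilon$ can be written $\frac\beta2(P_B+P_{B'})+(1-\beta)P'$ with $\beta>0$ and $P'$ a probability. Generate each $\varepsilon_t$ accordingly: with probability $\beta$, draw a pair from $P_B\otimes P_{B'}$ and let a fair coin choose between its members.

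Condition on everything except the $\nu$ coins that are used. The outcomes for which $\Delta_n$ lies in a given interval $[x,x+\gamma)$ form an antichain of $\{0,1\}^\nu$. By Sperner's theorem their probability is at most $2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}$. Since $\nu\to\infty$ in probability, $|\Delta_n|\to\infty$ in probability.

On the event $(g_n',g_n'')\in N_1\times N_2$, however, $|\Delta_n|$ is bounded by a tight sequence. The probability of this event thus tends to $0$.

Finally, fix $\eta>0$. Finitely many such products $N_1\times N_2$ cover the pairs in $\G_0^2$ at distance at least $\eta$. The uncovered pairs in $\G^2$ at distance at least $\eta$ form a compact set disjoint from $\G_0^2$. The pair $(g_n',g_n'')$ avoids this set with probability tending to one.
\end{proof}

Define
\[
\II(K)=E\big(D(Z)^TKD(Z)\big),\qquad \xi_n(g)=\frac1{\sqrt n}\sum_{t=1}^nD(Z_t)^T\psi_g(\varepsilon_t),
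\]
and put $E_s=\R^s$, $E_q=\R^q\times\{0\}$. By (A2) and Lemma \ref{identity}, the matrices $\II(K_g)$, $g\in\G_0$, form a compact set of positive definite matrices.

\begin{Theorem}\label{normal}
There are random elements $g_n\in\G_0$, depending only on the noise, such that $\II_n=\II(K_{g_n})$ and $\zeta_n=\II_n^{-1/2}\xi_n(g_n)$ satisfy:
\begin{enumerate}
\item conditionally on the noise, $\zeta_n\xrightarrow{\mathcal D}\mathcal N(0,I_s)$, almost surely;
\item $\II_n^{1/2}\sqrt n(\hat W_n-W_n)=\zeta_n+o_P(1)$;
\item for $j=q$ and $j=s$,
\[
n\inf_{\Theta_j}U_n=2\min_\G S_n-\|\zeta_n\|^2+\min_{h\in E_j}\big\|\II_n^{1/2}(h-h_0)-\zeta_n\big\|^2+o_P(1).
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Choose a probability density $\tilde g_n\in\G$ with $S_n(\tilde g_n)\le\min_\G S_n+1/n$. It lies in $\M_n$ for $n\ge R$. Then choose $g_n\in\G_0$ nearest to $\tilde g_n$, up to $1/n$. Using countable dense sets, both choices can be made measurable functions of the noise. By Lemma \ref{ties}, $\dist(\tilde g_n,g_n)\xrightarrow{P}0$.

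\emph{First derivatives.} The variables $D(Z)^T\psi_g(\varepsilon)$ are centred, by independence. They have a square integrable envelope and depend continuously on $g\in\G$ in $L^2$. By (F2), $\sup_\G\|\xi_n\|=O_P(1)$ and $\xi_n$ is asymptotically equicontinuous on $\G$.

Given the noise, $\xi_n(g_n)$ is a sum of independent centred vectors. Its covariance is
\[
\II\Big(\frac1n\sum_t\psi_{g_n}(\varepsilon_t)\psi_{g_n}(\varepsilon_t)^T\Big)=\II_n+o(1)\quad\text{a.s.},
\]
by (F1) and \eqref{JK}. Lindeberg's condition holds because $E\|D(Z)\|^2<\infty$ and, by \eqref{env}, $\max_t\|\psi_{g_n}(\varepsilon_t)\|=o(\sqrt n)$ a.s. This proves 1.

\emph{Second derivatives.} By \eqref{env} and (A1), fact (F1) applies to the Hessian of $M_n$ in $(W,W')$. At $(W^0,W^0)$ its limit is the quadratic form
\[
(h,h')\mapsto(h-h')^T\II(K_g)(h-h'),
\]
because the second derivatives of $\delta_W(Z)$ are centred and independent of $\varepsilon$. Let $W\xrightarrow{P}W^0$ and $u=\sqrt n(W-W_n)$. Taylor's formula gives, uniformly in $g\in\G$,
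\begin{equation}\label{taylor}
nM_n(W,W_n,g)=S_n(g)-u^T\xi_n(g)+\tfrac12u^T\II(K_g)u+o_P(1+\|u\|^2).
\end{equation}

\emph{Minimization.} Take $(\hat W,\hat g)$ as in Theorem \ref{cons} with $\Theta=\Theta_j$, and put $\hat u=\sqrt n(\hat W-W_n)$. Comparing with $(W^0,\tilde g_n)$ in \eqref{taylor}, we get
\[
\big(S_n(\hat g)-\min_\G S_n\big)-\hat u^T\xi_n(\hat g)+\tfrac12\hat u^T\II(K_{\hat g})\hat u\le O_P(1)+o_P(\|\hat u\|^2).
\]
With probability tending to one, the first term is nonnegative and $\II(K_{\hat g})$ exceeds a fixed positive definite matrix. Hence $\hat u=O_P(1)$ and $S_n(\hat g)=\min_\G S_n+O_P(1)$. Lemma \ref{ties} now gives $\dist(\hat g,g_n)\xrightarrow{P}0$. By equicontinuity, \eqref{taylor} becomes
\begin{equation}\label{final}
2nM_n(\hat W,W_n,\hat g)=2S_n(\hat g)-\|\zeta_n\|^2+\|\II_n^{1/2}\hat u-\zeta_n\|^2+o_P(1).
\end{equation}
Since $\hat u+h_0\in E_j$, this is the lower bound in 3. For the upper bound, apply \eqref{taylor} at $\tilde g_n$ and $W^0+h/\sqrt n$, where $h=O_P(1)$ attains the minimum in 3. For $j=s$ that minimum is zero, so 3 and \eqref{final} give 2.
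\end{proof}

\subsection{Asymptotic distribution of $T_n$}

Let $\chi^2_r(\kappa)$ denote a noncentral $\chi^2_r$ variable, and put
\[
\kappa(K)=\min_{h\in E_q}(h-h_0)^T\II(K)(h-h_0).
\]

\begin{Theorem}\label{wilks}
Assume (A1), (A2) and (N), with $k\ge1$ and $\lambda\ge0$ fixed. Under the null hypothesis,
\[
T_n\xrightarrow{\mathcal D}\chi^2_{s-q}.
\]
More generally, for $x>0$ let $\Pi_x(K)=P\big(\chi^2_{s-q}(\kappa(K))>x\big)$. Under the weights $W^0+h_0/\sqrt n$,
\[
P(T_n>x)-E\,\Pi_x(K_{g_n})\to0 .
\]
\end{Theorem}

\begin{proof}
By Theorem \ref{normal}, $T_n$ equals, up to $o_P(1)$, the squared distance from $\zeta_n+\II_n^{1/2}h_0$ to the $q$-dimensional space $\II_n^{1/2}E_q$. Fix a realization of the noise for which statement 1 of that theorem holds. Along any subsequence where $K_{g_n}$ has a limit $K$, this squared distance converges in law to $\chi^2_{s-q}(\kappa(K))$. By compactness, the conditional probability that it exceeds $x$ is $\Pi_x(K_{g_n})+o(1)$. Take expectations. The term $o_P(1)$ is harmless because $\Pi_x(K)$ is continuous in $(x,K)$. When $h_0=0$, $\kappa(K)=0$ for all $K$.
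\end{proof}

\subsection{Comparison with the log-determinant}

For $k=1$ and $\lambda=0$, the set $\G_0$ contains only $g^0=\varphi_\Gamma(\cdot-E\varepsilon)$, and $K_{g^0}=\Gamma^{-1}$. So the log-determinant has asymptotic covariance $\II(\Gamma^{-1})^{-1}$ and limiting power $\Pi_x(\Gamma^{-1})$.

\begin{Theorem}\label{dom}
Let $\lambda=0$, and let the noise have a density $p$ and finite variance.
\begin{enumerate}
\item For every $k$ and every $g\in\G_0$ we have $K_g\ge\Gamma^{-1}$, with equality only if $g=g^0$. Consequently $\II_n^{-1}\le\II(\Gamma^{-1})^{-1}$, and for all $h_0$ and $x>0$,
\[
\liminf_nP(T_n>x)\ge\Pi_x(\Gamma^{-1}).
\]
\item If the noise is not Gaussian, then $g^0\notin\G_0$ for all large $k$. If $Ee^{u^T(\varepsilon-E\varepsilon)}>e^{u^T\Gamma u/2}$ for some $u$, then $g^0\notin\G_0$ for all $k\ge2$.
\item Suppose that $p$ is positive and $C^1$, and that $\psi^*=-\nabla\ln p$ satisfies $E\|\psi^*(\varepsilon)\|^2<\infty$. Then $K_g$ tends to the Fisher information $K^*=E(\psi^*(\varepsilon)\psi^*(\varepsilon)^T)$ as $k\to\infty$, uniformly in $g\in\G_0$.
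\end{enumerate}
\end{Theorem}

The matrix $\II(K^*)$ is the information on $W$ when $p$ is known and $b$ is not.

\begin{proof}
1. Lemma \ref{identity} gives
\[
K_g-\Gamma^{-1}=\Cov\big(\psi_g(\varepsilon)-\Gamma^{-1}\varepsilon\big)\ge0 .
\]
If this matrix is zero, then $\psi_g(x)=\Gamma^{-1}(x-E\varepsilon)$ everywhere by analyticity, so $g=g^0$. The consequences follow because $\II$, $\kappa$ and $\Pi_x$ are nondecreasing in $K$.

2. Let $\mathrm{Ent}(p)=-\int p\ln p\in[-\infty,\infty)$. We claim that
\begin{equation}\label{ent}
M_0\downarrow\mathrm{Ent}(p)\qquad\text{as }k\to\infty .
\end{equation}
Clearly $M_0\ge\mathrm{Ent}(p)$. Put $f=(1-\eta)p+\eta\varphi_{I_d}$ with $0<\eta<1$, and $f_\sigma=f*\varphi_{\sigma^2I_d}$. As $\sigma\to0$, we have $f_\sigma\to f$ a.e.\ and $-\ln f_\sigma\le C(1+\|x\|^2)$. Fatou's lemma gives
\[
\limsup_{\sigma\to0}M(f_\sigma)\le\mathrm{Ent}(p)-\ln(1-\eta).
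\]
For fixed $\sigma$, approximate $f$ weakly by finitely supported laws $\mu_i$. Then $\mu_i*\varphi_{\sigma^2I_d}\to f_\sigma$ pointwise, with a bound of the same kind, and Fatou's lemma applies again. This proves \eqref{ent}. For a non-Gaussian noise $\mathrm{Ent}(p)<M(g^0)$, which gives the first assertion.

For the second, let $g^\pi=(1-\pi)g^0+\pi g^0(\cdot-\Gamma u)$. By monotone convergence, as $\pi\downarrow0$,
\[
\frac{M(g^0)-M(g^\pi)}\pi\to Ee^{u^T(\varepsilon-E\varepsilon)-u^T\Gamma u/2}-1>0 .
\]

3. For each $k$ choose any $g^{(k)}\in\G_0$, with score $\psi_k$ and matrix $K_k$. The function $\psi_k$ has a bounded derivative, so integration by parts gives $K_k=E(\psi_k\psi^{*T})$. By \eqref{JK},
\[
E\big((\psi_k-\psi^*)(\psi_k-\psi^*)^T\big)=K^*-K_k .
\]
In particular, $(\psi_k)$ is bounded in $L^2(p)$.

Finite Fisher information implies $\mathrm{Ent}(p)>-\infty$, by the logarithmic Sobolev inequality. So \eqref{ent} and Pinsker's inequality give $g^{(k)}\to p$ in $L^1$.

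Let $\psi_\infty$ be a weak limit point of $(\psi_k)$ in $L^2(p)$. Since $p$ is locally bounded below, we may pass to the limit, in the sense of distributions, in
\[
\nabla\frac{g^{(k)}}{1+g^{(k)}}=-\frac{g^{(k)}}{(1+g^{(k)})^2}\,\psi_k .
\]
This gives $\psi_\infty=\psi^*$. Hence $\psi_k\to\psi^*$ weakly, and $K_k=E(\psi_k\psi^{*T})\to K^*$.
\end{proof}

\section{Uniqueness of the log-determinant among smooth costs}\label{secuniq}

Let $\PP$ be the set of laws on $\R^d$ with finite second moment and invertible covariance, equipped with the quadratic Wasserstein distance. A translation invariant $\Phi:\PP\to\R$ is called \emph{smooth} if there are a vector field $\psi_P(x)$, with symmetric Jacobian $\nabla\psi_P(x)$, and a matrix kernel $L_P(x,y)$ with the following properties.
\begin{itemize}
\item The three functions are jointly continuous in all their arguments. Locally uniformly in $P$,
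\[
\|\nabla\psi_P(x)\|\le C,\qquad\|L_P(x,y)\|\le C(1+\|x\|)(1+\|y\|).
\]
\item If $X$ has law $P\in\PP$, $V$ is square integrable, and $P_\tau$ is the law of $X+\tau V$, then at $\tau=0$
\[
\frac d{d\tau}\Phi(P_\tau)=2E\big(\psi_P(X)^TV\big),\qquad\frac d{d\tau}\psi_{P_\tau}(x)=E\big(L_P(x,X)V\big).
\]
\end{itemize}
This is $C^2$ regularity in the sense of Lions \cite[Chapter 5]{CD}, with growth bounds suited to finite variance. The cost need not depend on finitely many moments, and no scale invariance is assumed. The log-determinant is smooth, with $\psi_P(x)=\Cov(X)^{-1}(x-EX)$.

For $X$ of law $P$, put
\[
J_P=E\big(\psi_P(X)\psi_P(X)^T\big),\qquad K_P=E\,\nabla\psi_P(X).
\]
Both are continuous in $P$. Translation invariance gives $E\psi_P(X)=0$.

\subsection{The equation of a calibrated cost}

\begin{Lem}\label{eq}
If $\Phi$ is smooth and calibrated, then $J_P=K_P$ for all $P\in\PP$, and $K_P>0$ whenever $P$ has a density.
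\end{Lem}

\begin{proof}
Let the noise have a law $P\in\PP$ with a density. Take $F_W(z)=W\tanh z$ with $W$ in the unit ball of $\R^d$, and let $Z$ be standard normal. Take $W^0=0$ and $q=0$. Put $\sigma^2=E\tanh^2Z$ and $v_t=\tanh(Z_t)/\sigma$.

Let $f(\tau)$ be $n$ times the cost of the residuals $x_t=\varepsilon_t-\tau hv_t/\sqrt n$, and let $Q_\tau$ be their empirical law. Then $f'(0)=-2h^T\xi_n$, where
\[
\xi_n=n^{-1/2}\sum_tv_t\psi_{Q_0}(\varepsilon_t).
\]
Lindeberg's theorem, applied conditionally on the noise, shows that $\xi_n$ converges in law to $\xi\sim\mathcal N(0,J_P)$. Moreover,
\[
f''(\tau)=\frac2n\sum_tv_t^2\,h^T\nabla\psi_{Q_\tau}(x_t)h+\frac2{n^2}\sum_{t,t'}v_tv_{t'}\,h^TL_{Q_\tau}(x_t,x_{t'})h .
\]
Almost surely, the empirical law of $(x_t,v_t)$ converges in the Wasserstein distance to the product of $P$ and the law of $v_1$. The convergence is uniform for $\tau\in[0,1]$ and bounded $h$. Since $Ev_1=0$ and $Ev_1^2=1$, we get $f''(\tau)\to2h^TK_Ph$. So, uniformly for bounded $h$,
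\[
n\Big(U_n(0)-U_n\big(h/(\sigma\sqrt n)\big)\Big)=2h^T\xi_n-h^TK_Ph+o_P(1).
\]

As $\sqrt n\hat W_n$ is tight, the limit law $\chi^2_d$ of $T_n$ is the law of $\sup_h(2h^T\xi-h^TK_Ph)$. This supremum is thus finite. Therefore $K_P\ge0$, and the supremum equals $\xi^TK_P^+\xi$, where $K_P^+$ is the pseudo-inverse.

Let $l_1,\dots,l_d$ be the eigenvalues of $(K_P^+)^{1/2}J_P(K_P^+)^{1/2}$. Comparing means and variances gives $\sum l_i=\sum l_i^2=d$, so every $l_i$ is $1$. Hence $K_P$ is invertible and $J_P=K_P$. Laws with a density are dense in $\PP$, so the equality holds on all of $\PP$.
\end{proof}

\subsection{Solution of the equation}

The trace of $J_P=K_P$ is the stationary Hamilton--Jacobi equation of a cloud of independent Brownian particles \cite{MFT}. We solve it by following its characteristics, which turn out to be Schr\"odinger bridges \cite{Follmer}.

Consider processes
\begin{equation}\label{ito}
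X_r=X_0+B_r-\int_0^ru_\rho\,d\rho,\qquad0\le r\le\tau,\qquad E\int_0^\tau\|u_r\|^2dr<\infty .
\end{equation}
Here $B$ is a standard Brownian motion, $u$ is progressively measurable, and $X_r$ has law $P_r$. Let $\mathbb W$ be the law of $X_0+B$ on $[0,\tau]$, and let $\KL$ denote relative entropy. We use two known results.
\begin{itemize}
\item[(F3)] If $\Phi$ is smooth and all the $P_r$ lie in $\PP$, then
\[
\Phi(P_\tau)-\Phi(P_0)=\int_0^\tau E\big(\tr\nabla\psi_{P_r}(X_r)-2\psi_{P_r}(X_r)^Tu_r\big)\,dr .
\]
This is the chain rule of \cite[Section 5.6]{CD}. It is stated there for functions on all square integrable laws. To apply it, multiply $\Phi$ by a smooth function of the covariance that has compact support among positive definite matrices and equals one near the curve.
\item[(F4)] The law $\mathbb Q$ of a process \eqref{ito} satisfies $2\KL(\mathbb Q|\mathbb W)\le E\int_0^\tau\|u_r\|^2dr$. Conversely, every $\mathbb Q$ with initial law $P_0$ and $\KL(\mathbb Q|\mathbb W)<\infty$ is the law of such a process for which equality holds \cite{Follmer,Lehec}.
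\end{itemize}

\begin{Lem}\label{affine}
Let $\Phi$ be smooth, with $J_Q=K_Q$ for all $Q\in\PP$. Suppose that $P\in\PP$ has a positive density and $K_P>0$. Then $K_P$ has an eigenvector $v$ such that $x\mapsto v^T\psi_P(x)$ is affine.
\end{Lem}

\begin{proof}
\emph{Step 1: an inequality.} Since $\tr K_{P_r}=E\|\psi_{P_r}(X_r)\|^2$, fact (F3) reads
\begin{equation}\label{control}
\Phi(P_0)-\Phi(P_\tau)=E\int_0^\tau\|u_r\|^2dr-E\int_0^\tau\|u_r-\psi_{P_r}(X_r)\|^2dr .
\end{equation}
With (F4), every path law $\mathbb Q$ whose marginals $P_r$ lie in $\PP$ satisfies
\begin{equation}\label{sub}
\Phi(P_0)-\Phi(P_\tau)\le2\KL(\mathbb Q|\mathbb W).
\end{equation}

\emph{Step 2: the characteristic.} The random vectors with law in $\PP$ form an open subset of $L^2$. On this set, $X\mapsto\psi_{\mathrm{law}(X)}(X)$ is locally Lipschitz, by the bounds on $\nabla\psi$ and $L$. Apply the Cauchy--Lipschitz theorem in $L^2$ to $X_r-B_r$. It gives a unique maximal solution, on an interval $[0,\tau^*)$, of
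\[
X_r=X_0+B_r-\int_0^r\psi_{P_\rho}(X_\rho)\,d\rho,\qquad P_0=P,\quad P_r=\mathrm{law}(X_r)\in\PP .
\]
Once the laws $P_r$ are known, this is an ordinary stochastic differential equation whose drift is Lipschitz in $x$, locally uniformly in time. So $X$ is a Markov process.

\emph{Step 3: its bridges are Brownian.} Fix $\tau<\tau^*$ and let $\mathbb Q$ be the law of $X$ on $[0,\tau]$. Let $\mathbb Q'$ be obtained by drawing $(X_0,X_\tau)$ from $\mathbb Q$ and joining the two points by a Brownian bridge. The intermediate marginals of $\mathbb Q'$ have a Gaussian component, so they lie in $\PP$.

Apply (F4) and \eqref{control} to $\mathbb Q$, and \eqref{sub} to $\mathbb Q'$. We get
\[
2\KL(\mathbb Q|\mathbb W)\le\Phi(P_0)-\Phi(P_\tau)\le2\KL(\mathbb Q'|\mathbb W).
\]
Conditioning on the endpoints gives $\KL(\mathbb Q|\mathbb W)=\KL(\mathbb Q'|\mathbb W)+\KL(\mathbb Q|\mathbb Q')$. Hence $\mathbb Q=\mathbb Q'$.

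Put $N_r=(X_r-X_0)/r$. For $0<r<\tau<\tau^*$, it follows that $N_r-N_\tau$ has law $\mathcal N(0,(1/r-1/\tau)I_d)$ and is independent of $(X_0,N_\tau)$. So $N_\tau$ converges in $L^2$ to some $N$ as $\tau\uparrow\tau^*$, even if $\tau^*=\infty$. In the limit,
\begin{equation}\label{slope}
N_r-N\sim\mathcal N\big(0,(1/r-1/\tau^*)I_d\big),\quad\text{independently of }(X_0,N).
\end{equation}
Thus $E(N|X_0)=E(N_r|X_0)$ for all $r$. Letting $r\to0$ in the equation of $X$ gives
\begin{equation}\label{drift}
E(N|X_0)=-\psi_P(X_0).
\end{equation}
Steps 2 and 3 hold for any initial law in $\PP$.

\emph{Step 4: the lifetime is finite.} Suppose that $\tau^*=\infty$. By \eqref{slope}, $X_1=X_0+N+G$ with $G$ standard normal and independent of $(X_0,N)$. Put $\Psi=\psi_{P_1}(X_1)$.

The characteristic started at time $1$ has the same limiting slope $N$. So \eqref{drift} and the Markov property give $E(N|X_0,X_1)=-\Psi$. Therefore
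\begin{align*}
E(\Psi^TG)&=E\big(\Psi^T(X_1-X_0)\big)-E(\Psi^TN)\\
&=-E\big(N^T(N+G)\big)+E\|\Psi\|^2=\tr J_{P_1}-E\|N\|^2 .
\end{align*}
Gaussian integration by parts gives $E(\Psi^TG)=\tr K_{P_1}$. Since $J_{P_1}=K_{P_1}$, we find $N=0$. By \eqref{drift}, $J_P=0$, which contradicts $K_P>0$.

\emph{Step 5: the endpoint.} As $\tau\uparrow\tau^*<\infty$, the vector $X_\tau$ converges in $L^2$ to $X_0+\tau^*N$. By maximality, the law of this limit is not in $\PP$. So $v^T(X_0+\tau^*N)=c$ a.s.\ for some $v\ne0$ and some constant $c$. By \eqref{drift},
\[
v^T\psi_P(x)=(v^Tx-c)/\tau^*
\]
for $P$-almost every $x$, hence for every $x$ by continuity. Differentiating in $x$ and taking expectations gives $K_Pv=v/\tau^*$.
\end{proof}

\begin{Theorem}\label{uniq}
A smooth translation invariant cost is calibrated if and only if $\Phi(P)=\ln\det\Cov(P)+\text{constant}$ on $\PP$.
\end{Theorem}

\begin{proof}
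The log-determinant is calibrated, by \cite{R} or by Theorems \ref{normal} and \ref{wilks} with $k=1$ and $\lambda=0$.

Conversely, let $\Phi$ be smooth and calibrated, and let $P\in\PP$ have a positive density. By Lemma \ref{eq}, $K_P>0$. Let $\mathcal V$ be the linear space of vectors $w$ for which $w^T\psi_P$ is affine. Suppose that $\mathcal V\ne\R^d$.

Choose an orthogonal matrix $O$ with no column in the proper subspace $K_P^{1/2}\mathcal V$. Put $A=K_P^{-1/2}O\operatorname{diag}(1,\dots,d)$. No column of $A$ lies in $\mathcal V$, and $A^TK_PA$ is diagonal with distinct positive entries.

Write $AQ$ for the image of a law $Q$ under $A$. The cost $Q\mapsto\Phi(AQ)$ is smooth, with field $A^T\psi_{AQ}(Ax)$. Its two matrices are $A^TJ_{AQ}A$ and $A^TK_{AQ}A$, which are equal by Lemma \ref{eq}. Apply Lemma \ref{affine} to this cost at $A^{-1}P$. It gives an eigenvector $v$ of $A^TK_PA$ with $Av\in\mathcal V$. But $v$ is a multiple of a coordinate vector, so a column of $A$ lies in $\mathcal V$. This is a contradiction.

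Thus $\psi_P$ is affine. Since it is centred, $\psi_P(x)=K_P(x-m)$, where $m$ is the mean of $P$. The equation $J_P=K_P$ becomes $K_P\Cov(P)K_P=K_P$, so $K_P=\Cov(P)^{-1}$.

By density and continuity, $\psi_P$ is the field of the log-determinant for every $P\in\PP$. Hence $\Phi-\ln\det\Cov$ is locally constant. It is constant because $\PP$ is convex, hence connected.
\end{proof}

\section{Conclusion}

Among smooth costs, the choice made in \cite{R} is forced by the requirement of a root-$n$ estimator and a $\chi^2$ test for every noise density of finite variance. Any other calibrated cost must fail to be smooth at some law with invertible covariance, possibly a discrete one. The mixture costs with $\lambda=0$ and $k\ge2$ do so: they equal $-\infty$ at laws carried by two parallel hyperplanes. These singularities do not affect the limit when the noise has a density. The critical values stay the same, and the local power can only increase. With $\lambda>0$ the moment condition on the noise disappears, at the price of a fixed scale and a vanishing lower bound on $\Sigma$. The comparison of powers is proved only for $\lambda=0$.

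All these results are asymptotic for a fixed noise law and a fixed $k$. They concern global minimizers and hypotheses that leave the output bias free, and they use the independence of the noise and the input. Like those of \cite{R}, they require an identifiable network, so they do not cover redundant hidden units.

\begin{thebibliography}{99}

\bibitem{AGKW} M.~Aizenman, F.~Germinet, A.~Klein and S.~Warzel. On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. \emph{Probab. Theory Related Fields}, 143:219--238, 2009.

\bibitem{BS} F.~Bartolucci and L.~Scaccia. The use of mixtures for dealing with non-normal regression errors. \emph{Comput. Statist. Data Anal.}, 48:821--834, 2005.

\bibitem{MFT} L.~Bertini, A.~De Sole, D.~Gabrielli, G.~Jona-Lasinio and C.~Landim. Macroscopic fluctuation theory. \emph{Rev. Mod. Phys.}, 87:593--636, 2015.

\bibitem{Bickel} P.~J. Bickel. On adaptive estimation. \emph{Ann. Statist.}, 10:647--671, 1982.

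\bibitem{CR} A.~Caponnetto and A.~Rakhlin. Stability properties of empirical risk minimization over Donsker classes. \emph{J. Mach. Learn. Res.}, 7:2565--2583, 2006.

\bibitem{CD} R.~Carmona and F.~Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.

\bibitem{CB} R.~E. Chandler and S.~Bate. Inference for clustered data using the independence loglikelihood. \emph{Biometrika}, 94:167--183, 2007.

\bibitem{CS} H.~Chernoff and I.~R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.}, 29:972--994, 1958.

\bibitem{Chesher} A.~Chesher. Testing for neglected heterogeneity. \emph{Econometrica}, 52:865--872, 1984.

\bibitem{CH} P.~Coretto and C.~Hennig. Robust improper maximum likelihood: tuning, computation, and a comparison with other methods for robust Gaussian clustering. \emph{J. Amer. Statist. Assoc.}, 111:1648--1659, 2016.

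\bibitem{Erdos} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.

\bibitem{FKXS} O.~Y. Feng, Y.-C. Kao, M.~Xu and R.~J. Samworth. Optimal convex $M$-estimation via score matching. arXiv:2403.16688, 2024.

\bibitem{FS} G.~Fiorentini and E.~Sentana. Discrete mixtures of normals pseudo maximum likelihood estimators of structural vector autoregressions. \emph{J. Econometrics}, 235:643--665, 2023.

\bibitem{Follmer} H.~F\"ollmer. Random fields and diffusion processes. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XV--XVII}, Lecture Notes in Math. 1362, pages 101--203. Springer, 1988.

\bibitem{GG} E.~Gin\'e and F.~G\"otze. On standard normal convergence of the multivariate Student $t$-statistic for symmetric random vectors. \emph{Electron. Commun. Probab.}, 9:162--171, 2004.

\bibitem{JZ} W.~Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.}, 37:1647--1684, 2009.

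\bibitem{Kent} J.~T. Kent. Robust properties of likelihood ratio tests. \emph{Biometrika}, 69:19--27, 1982.

\bibitem{Las} M.~C. Laskowski. Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc.}, 45:377--384, 1992.

\bibitem{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49:885--899, 2013.

\bibitem{Phillips} R.~F. Phillips. Partially adaptive estimation via a normal mixture. \emph{J. Econometrics}, 64:123--144, 1994.

\bibitem{R} J.~Rynkiewicz. Testing the number of parameters with multidimensional MLP. arXiv:0802.3141, 2008.

\bibitem{R2} J.~Rynkiewicz. Efficient estimation of multidimensional regression model using multilayer perceptrons. arXiv:0802.3152, 2008.

\bibitem{V} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

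\bibitem{WZ} S.~Wang and W.~Zhou. Hotelling's $T^2$ and the generalized domain of attraction of the normal law. arXiv:2611.14977, 2026.

\bibitem{Wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.

\end{thebibliography}

\end{document}
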